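\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ord}{ord}

\title{The number of sinusoids needed to identify a diffusively coupled linear network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single excitation signal can identify a diffusively coupled linear network, provided that it contains enough frequencies. This paper shows how that number depends on the interconnection graph. All nodes are measured, one node is excited with known gain, the nodes have order $n$, the couplings have order $n-1$, and the noise filter is of unrestricted order. The number of spectral lines is governed by the edge density of the model set and by the number of pieces into which the network falls when nodes are removed. We prove a lower bound for all component values and, at any fixed frequencies, an upper bound for almost all of them. The bounds differ by a factor of at most $1+1/n$ and a term of order $n$, and some graphs do require this factor. A generic connected mass-spring-damper network with $L$ nodes needs exactly $L+2$ lines if its topology is unknown and no sign constraints are used. A star excited at its hub needs as many even if its topology is known. In contrast, seven sinusoids suffice for a generic such network on any known 3-connected planar graph, and nine suffice if only its planarity is known.
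\end{abstract}

\section{Introduction}

\subsection{Diffusively coupled networks}
Mass-spring-damper systems, electrical circuits, and thermal networks are built from components that react to the difference between two node signals. With one actuator, they are described by
\begin{equation}\label{eq:net}
  A(p)w(t)=b\,r(t)+v(t),
\end{equation}
where $w(t)$ collects the $L$ node signals, $p=d/dt$, $r(t)$ is a scalar excitation, $b$ selects the excited node, and $v(t)$ is a disturbance. The polynomial matrix $A$ is symmetric, and its zero pattern is the interconnection graph.

Kivits and Van den Hof \cite{KV} developed a prediction error method for these models and showed that one excitation signal can be enough when all nodes are measured. Their informativity condition asks for sufficiently many frequencies in $r(t)$. They relate this number to the number of parameters, but give no value for it.

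\subsection{Richness of the excitation}
The minimal richness of an input is known for the standard single-input single-output model structures \cite{GBBM}. Informativity conditions are also available for multivariable models \cite{COLIN} and directed networks \cite{BOMBOIS}. They do not exploit that one coefficient appears in the equations of two nodes. Graph conditions for undirected networks \cite{WAARDE} start from a complete transfer function, and multifrequency circuit diagnosis uses a rank test for each given circuit \cite{SEN}.

The closest work is that of Rin \emph{et al.} \cite{RIN1,RIN2}, who count the operating points needed to identify an admittance matrix at one frequency and connect this problem to graph rigidity. They settle trees, complete graphs, and complete graphs minus one edge, and give a rank test for other graphs. In their setting, currents are injected at all nodes. In \eqref{eq:net} the injection pattern never changes, so all variety in the data must come from the dynamics of the unknown network itself.

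\subsection{Research objective and contribution}
We ask how many sinusoids a single actuator must apply to identify all components of a network with a given graph. To our knowledge, this question has not been addressed before. A sinusoid contributes two spectral lines and each line gives $L$ real equations, so a first guess is the number of parameters divided by $L$. This guess can be wrong by a factor proportional to $L$.

Let $G$ be the connected graph of the network and let $H\supseteq G$ be the graph of the couplings that the model set allows. For a node set $S$, let $E_H(S)$ be the set of edges of $H$ inside $S$, and let $c_G(S)$ be the number of connected components of $G-S$ that do not contain the excited node. Define
\begin{equation}\label{eq:kappa}
  \kappa_m:=\max_{S\neq\emptyset}\frac{m|E_H(S)|+c_G(S)}{|S|}.
\end{equation}
For nodes of order $n$ and couplings of order $n-1$, our main result is that the number $\nu^*$ of lines required for almost all component values satisfies
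\begin{equation}\label{eq:main}
  \kappa_n+n+1\le\nu^*\le\lceil\kappa_{n+1}\rceil+\max(n+3,2n),
\end{equation}
wherever the lines are placed. The lower bound is exact if $n$ is even and $H$ is regular, which includes the case of unknown topology. For every $n$, certain complete bipartite graphs attain the upper bound up to a term that depends only on $n$. For generic second order networks on 3-connected planar graphs, a number of sinusoids independent of $L$ determines the components, and also determines the topology among all planar ones.

Section \ref{sec:setup} specifies the set-up and Section \ref{sec:nec} gives the necessary conditions. Section \ref{sec:sched} divides the unknowns among the nodes, and Section \ref{sec:steps} turns such a division into a proof of identifiability. The main results are in Section \ref{sec:main}. Examples, a discussion, and conclusions follow in Sections \ref{sec:ex}--\ref{sec:conc}.

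All graphs are simple and undirected, with node set $V=\{1,\dots,L\}$, $L\ge2$. Node $1$ is excited and is the root of every spanning tree. For a rational function $f(s)$, $\ord f$ is its order of vanishing at $s=0$, negative for a pole and infinite for $f=0$. For a vector it is the minimum over the entries. A property holds \emph{generically}, or for \emph{almost all} parameters, if it holds outside the zero set of a nonzero polynomial. We repeatedly use that a matrix with entries rational in some parameters has full column rank generically if it has full column rank at one point.

\section{Identification set-up}\label{sec:setup}

\subsection{Physical network and model set}
\begin{definition}[Model set]
Fix $n\ge1$. For a graph $H$, let $\A_H$ be the real vector space of symmetric $L\times L$ polynomial matrices whose diagonal entries have degree at most $n$, whose entries on the edges of $H$ have degree at most $n-1$, and whose other entries are zero.
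\end{definition}

Every $A\in\A_H$ splits uniquely as $X+Y$, with $X$ diagonal and $Y$ having zero row sums. The coefficients of the entries $x_{jj}$ and $-y_{jk}$ are the physical components \cite{KV}, and they are linear coordinates on $\A_H$. For $n=2$, each node has a mass and a spring and damper to the ground, and each edge has a spring and a damper. Networks with positive components form an open subset of $\A_G$, so statements about almost all $A\in\A_G$ apply to almost all of them.

Throughout, $G$ is connected, $G\subseteq H$, the true network is in $\A_G$, the model set is $\A_H$, and $b$ is the first unit vector. The topology is known if $H=G$ and unknown if $H$ is complete. As in the estimation method of \cite{KV}, no signs are imposed on the model.

\subsection{Identifiability from spectral lines}
Let $\Omega=\{s_1,\dots,s_\nu\}$ be a set of $\nu$ distinct complex numbers that is closed under conjugation. Its elements are called \emph{lines}. The frequency response is $h(s):=A^{-1}(s)b$.

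\begin{definition}[Identifiability]\label{def:id}
A network $A$ is identifiable in $\A_H$ from $\Omega$ if all $A(s_i)$ are nonsingular and the only $\Delta\in\A_H$ with
\begin{equation}\label{eq:ker}
  \Delta(s_i)h(s_i)=0,\qquad i=1,\dots,\nu,
\end{equation}
is $\Delta=0$.
\end{definition}

Equivalently, $A$ is the only $\tilde A\in\A_H$ with $\tilde A(s_i)h(s_i)=b$ for all $i$. Each of the $L$ rows of \eqref{eq:ker} amounts to $\nu$ real linear equations.

To relate this to noisy data, take the discrete-time setting of \cite{KV}. There $p$ is replaced by $(1-q^{-1})/T_s$ and $v=F(q)e$, where $e$ is white with unknown positive definite covariance and $F$ is an unknown monic, stable, and stably invertible rational matrix. Let $r(t)=\sum_{i=1}^{\nu}r_i\exp(\mathrm{i}\omega_it)$ be real, with $r_i\ne0$ and distinct $\omega_i\in(-\pi,\pi]$, and put $s_i=(1-\exp(-\mathrm{i}\omega_i))/T_s$.

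\begin{proposition}[Consistency]\label{prop:cons}
Let $A^{-1}$ be proper and stable in $q$, and let the network be in steady state. If $A$ is identifiable in $\A_H$ from $\Omega$, it can be estimated consistently by linear least squares. Otherwise, networks $\tilde A\neq A$ arbitrarily close to $A$ generate the same signal $w$ with another admissible noise model.
\end{proposition}
\begin{proof}
The averages $\hat h_i=(Nr_i)^{-1}\sum_{t=1}^Nw(t)\exp(-\mathrm{i}\omega_it)$ converge to $h(s_i)$ in mean square. Under identifiability, the regression matrix of $\min_{\tilde A\in\A_H}\sum_i\|\tilde A(s_i)\hat h_i-b\|^2$ has full column rank in the limit, so the minimizer converges to $A$ in probability.

Otherwise, take $\tilde A=A+\epsilon\Delta$ with $\Delta\neq0$ solving \eqref{eq:ker}. For small $\epsilon$, $\tilde A^{-1}$ is proper and stable and gives the same response to $r$. Let $A_0$ and $\tilde A_0$ be the constant terms in $q^{-1}$. Then $\tilde F=\tilde AA^{-1}FA_0\tilde A_0^{-1}$ and $\tilde e=\tilde A_0A_0^{-1}e$ are admissible, and $\tilde A^{-1}\tilde F\tilde e=A^{-1}Fe$.
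\end{proof}

\section{Necessary conditions}\label{sec:nec}
The equations of an unexcited part of the network remain true if all components in and attached to that part are multiplied by one constant. Only the nodes at which the part is attached can detect this constant. This gives the second term in \eqref{eq:kappa}.

\begin{proposition}[Counting bound]\label{prop:low}
If $A\in\A_G$ is identifiable in $\A_H$ from $\Omega$, then $\nu\ge\kappa_n+n+1$.
\end{proposition}
\begin{proof}
Fix $S\neq\emptyset$. For a connected component $C$ of $G-S$ with $1\notin C$, let $A^C$ retain the entries of $A$ that have at least one index in $C$ and be zero elsewhere. It is nonzero because $A$ is nonsingular. The entries of $A^Ch$ in $C$ equal those of $Ah=b$ and hence vanish. The entries outside $C\cup S$ vanish because those rows of $A^C$ are zero.

The matrices $A^C$ have disjoint supports, none of which meets $S\times S$. Together with the elements of $\A_H$ supported on $S\times S$, they span a space of dimension $(n+1)|S|+n|E_H(S)|+c_G(S)$. On this space only the rows of \eqref{eq:ker} in $S$ can be nonzero, so its dimension is at most $\nu|S|$.
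\end{proof}

There is a second obstruction, which counting does not detect. It is a polynomial version of the stresses that Bolker and Roth \cite{BR} found in complete bipartite frameworks.

\begin{proposition}[Bipartite obstruction]\label{prop:bip}
Let $G=H$ be complete bipartite, with sides of $nm$ and $m$ nodes. If $A\in\A_G$ is identifiable from $\Omega$, then $\nu\ge nm$. For this graph,
\[
  \kappa_{n+1}\le nm+n,\qquad \kappa_n\le\tfrac{n}{n+1}\,nm+n.
\]
\end{proposition}
\begin{proof}
Suppose $\nu<nm$. Real constant vectors $\xi$ supported on the first side form a space of dimension $nm$. So do real polynomial vectors $\zeta(s)$ of degree at most $n-1$ supported on the second side. Hence both can be chosen nonzero with $\xi^\top h(s_i)=\zeta^\top(s_i)h(s_i)=0$ for all $i$. Then $\Delta=\xi\zeta^\top+\zeta\xi^\top$ is a nonzero solution of \eqref{eq:ker}.

If $S$ has $a$ and $a'$ nodes on the two sides, then $|E_H(S)|/|S|=aa'/(a+a')\le nm/(n+1)$. Further, $c_G(S)\le1$ unless $S$ contains a whole side, in which case $|S|\ge m$ and $c_G(S)\le nm$. Thus $c_G(S)/|S|\le n$.
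\end{proof}

\section{Dividing the unknowns among the nodes}\label{sec:sched}
Each of the $n$ coefficients of a coupling can be determined from the equation of either endpoint. Proposition \ref{prop:bip} shows that not every balanced division of this work is feasible. We will prove that divisions of the following form are.

\begin{definition}[Schedule]
A schedule for $H$ is a finite sequence of nodes, called \emph{moves}. At any stage, $\mu_j$ is the number of moves made so far by node $j$, and an edge $jk$ of $H$ is \emph{open} if $\mu_j+\mu_k<n$. A move by $k$ adds one to the \emph{load} $\lambda_j$, initially zero, of every $j$ for which $jk$ was open just before the move. No node may move more than $n$ times, and no edge may be open at the end. The final values are denoted by $\bar\mu_j$ and $\bar\lambda_j$.
\end{definition}

A move treats all open edges at a node alike. The next lemma shows that this restriction costs at most one extra unit per edge. Call numbers $\sigma_{jk}\ge0$ \emph{shares} if $\sigma_{jk}+\sigma_{kj}=n+1$ on every edge of $H$, and write $\sigma_j=\sum_k\sigma_{jk}$. The cycle argument in the proof is adapted from \cite[Lemma 3.2]{NS}.

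\begin{lemma}[From shares to a schedule]\label{lem:sched}
For any shares there is a schedule with $\bar\lambda_j\le\lfloor\sigma_j\rfloor$ for all $j$.
\end{lemma}
\begin{proof}
We maintain numbers $\sigma'_{jk}\ge0$ on the open edges such that
\[
  \sigma'_{jk}+\sigma'_{kj}=n+1-\mu_j-\mu_k,\qquad \lambda_j+\textstyle\sum_k\sigma'_{jk}\le\sigma_j,
\]
starting from $\sigma'=\sigma$. Suppose that some edge is open. Replace $\sigma'$ by nonnegative numbers with the same edge sums and node sums and with the smallest sum of squares. Draw an arc $k\to j$ if $\sigma'_{kj}>\sigma'_{jk}$. There is no directed cycle, because transferring a small amount from $\sigma'_{kj}$ to $\sigma'_{jk}$ along all its arcs would preserve the sums and reduce the sum of squares.

Hence some node $k$ has an open edge but no outgoing arc. It has $\mu_k<n$. Every edge sum is at least $2$, so $\sigma'_{jk}\ge1$ on all open edges $jk$. Let $k$ move, subtract one from these $\sigma'_{jk}$, and discard the edges that close. Both relations are preserved, and after finitely many moves no edge is open.
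\end{proof}

The scale factors of Section \ref{sec:nec} will be passed along a spanning tree, so its degrees have to be balanced together with the shares. The link between such degrees and the connected components of $G-S$ goes back to Win \cite{WIN}. We use the rounding result of Singh and Lau \cite{SL}: if a convex combination of spanning trees of $G$ has average degree at most an integer $B_j$ at each node $j$, then some spanning tree of $G$ has degree at most $B_j+1$ at each $j$. Let $\chi_j$ denote the number of children of $j$ in a spanning tree.

\begin{lemma}[Balanced spanning tree]\label{lem:tree}
There are shares on $H$ and a spanning tree of $G$ with $\lfloor\sigma_j\rfloor+\chi_j\le\lceil\kappa_{n+1}\rceil+2$ for all $j$.
\end{lemma}
\begin{proof}
Take node weights $\pi_j\ge0$. Give the full share of each edge to an endpoint of smallest weight. Build a spanning tree $\T$ of $G$ greedily, taking the edges in increasing order of $\max(\pi_j,\pi_k)$.

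Let $S=\{j:\pi_j>\theta\}$ with $\theta\ge0$. Then $\sum_{j\in S}\sigma_j=(n+1)|E_H(S)|$, and $\T-S$ and $G-S$ have the same connected components. A node whose parent is in $S$ either lies in $S$ or is the top node of one of these components not containing node $1$. Therefore $\sum_{j\in S}\chi_j\le|S|+c_G(S)$. Integration over $\theta$ gives
\[
  \textstyle\sum_j\pi_j(\sigma_j+\chi_j)\le(\kappa_{n+1}+1)\sum_j\pi_j.
\]
By the minimax theorem, there are shares and a convex combination of spanning trees, with average numbers of children $\tilde\chi_j$, such that $\sigma_j+\tilde\chi_j\le\kappa_{n+1}+1$ for all $j$. The degree of $j$ is $\chi_j+1$ for $j\ne1$ and $\chi_j$ for $j=1$. Rounding therefore gives a tree with $\chi_j\le\lceil\tilde\chi_j\rceil+1$. Finally, $\lfloor\sigma_j\rfloor+\lceil\tilde\chi_j\rceil\le\lceil\sigma_j+\tilde\chi_j\rceil\le\lceil\kappa_{n+1}\rceil+1$.
\end{proof}

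\section{A multi-step construction}\label{sec:steps}
This section proves the following link between schedules and identifiability.

\begin{proposition}[Sufficient condition]\label{prop:suff}
Take a schedule for $H$ and a spanning tree $\T$ of $G$. Suppose that for every node $j$
\begin{equation}\label{eq:budget}
  \nu\ge\begin{cases}
  \bar\lambda_j+\max(n+1,2\bar\mu_j),&\bar\mu_j<n,\\
  \bar\lambda_j+\chi_j+\max(n+1,2n-2),&\bar\mu_j=n.
  \end{cases}
\end{equation}
Then for every set $\Omega$ of $\nu$ lines, almost all $A\in\A_G$ are identifiable in $\A_H$ from $\Omega$.
\end{proposition}

It is enough to find one identifiable element of $\A_\T$, which need not be stable or positive. Establishing a generic rank through successive specializations is a standard device in interpolation theory \cite{AH}. Here all lines are merged at $s=0$, and a move sends one pole of the moving node to that point. This removes one unknown from each open edge at the node, at the price of one equation of the other endpoint. Step 1 defines the responses, Steps 2 and 3 prove the rank condition for them, and Steps 4 and 5 return to a symmetric network and to the given lines.

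\subsection*{Step 1: Assigning poles to the nodes}
Give each node $k$ real parameters $u_k$ and $z_{k,1},\dots,z_{k,n-1}$, and put
\begin{align*}
  \alpha_k&=\textstyle\prod_{i=1}^{n-1}(s-z_{k,i}), & \phi_k&=(s-u_k)\alpha_k,\\
  g_k&=\textstyle\prod_{l\preceq k}(s-u_l)^{-1}, & \eta_k&=g_k/\alpha_k,
\end{align*}
where $l\preceq k$ runs over $k$ and its ancestors in $\T$. Let $k^-$ be the parent of $k$. The root gets a formal parent $0$ with $g_0=1$. Then
\begin{equation}\label{eq:rec}
  \phi_k\eta_k=g_{k^-},\qquad \alpha_k\eta_k=g_k.
\end{equation}
The poles $z_{k,i}$ occur in $\eta_k$ only. Below, some of them are set to zero. All other parameters are called \emph{free} and are always nonzero.

\begin{lemma}[Moving a pole to the origin]\label{lem:pole}
Let $f_i\to f$ and $\psi_i\to\psi$ in fixed finite-dimensional spaces of rational functions, let $0\ne z_i\to0$, and suppose that $\ord(f_i+\psi_i/(s-z_i))\ge M$. Then
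\begin{enumerate}
  \item $\ord(f+\psi/s)\ge M-1$;
  \item if $\ord\psi_i\ge\mu$ for all $i$ and $M>\mu$, then $\ord\psi\ge\mu+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lower bounds on the order are preserved in the limit. From $\ord((s-z_i)f_i+\psi_i)\ge M$ we get $\ord(sf+\psi)\ge M$, which is 1). Under the assumptions of 2), $\ord f_i\ge\mu$. Hence both $sf$ and $sf+\psi$ have order at least $\mu+1$.
\end{proof}

\subsection*{Step 2: Solving a single node equation}
\begin{lemma}[Single node]\label{lem:row}
Let $0\le\mu\le n-1$ and $z_{k,1}=\dots=z_{k,\mu}=0$. Let $R\subseteq V\setminus\{k,k^-\}$, and let $C$ be a set of children of $k$ disjoint from $R$. Consider
\[
  \Psi=d(s)\eta_k+\sum_{l\in R}\beta_lg_l+s^\mu\sum_{l\in C}\gamma_l\eta_l,
\]
with $\deg d\le n$ and constants $\beta_l,\gamma_l$. For generic values of the other parameters occurring in $\Psi$, the condition
\[
  \ord\Psi\ge M:=|R|+|C|+\max(n+1-\mu,\mu)
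\]
forces $d$ and all $\beta_l,\gamma_l$ to vanish.
\end{lemma}
\begin{proof}
First let $\mu=0$ or $C=\emptyset$. The two sums have no pole at $0$, so $s^\mu$ divides $d$. With $\tilde\phi=\phi_k/s^\mu$, \eqref{eq:rec} and polynomial division give
\[
  d\eta_k=\delta g_{k^-}+(\tilde d/\tilde\phi)\,g_{k^-},\qquad \delta\in\R,\quad\deg\tilde d<n-\mu.
\]
Attribute these two terms to $k^-$ and $k$, respectively, and each term of the sums to its index $l$. All these nodes are different. Choose the free parameters distinct. A nonzero term of a node in $V$ has a pole at a free parameter of that node, and only terms of its descendants can share this pole. So a nonzero term of greatest depth cannot be cancelled. The term of the formal node $0$, if present, is the constant $\delta$.

Thus $\Psi$ is a combination of $m=n+1-\mu+|R|+|C|$ linearly independent functions, whose Wronskian is not identically zero. Adding one constant to all free parameters translates the span of these functions in $s$. For a suitable constant, the Wronskian is finite and nonzero at $s=0$, and then $\ord\Psi\ge m$ forces all coefficients to vanish. As $M\ge m$, the claim holds at one parameter value and hence generically.

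For $\mu\ge1$ and $C\ne\emptyset$, use induction on $|C|$. Take $l\in C$, and fix all parameters except $z=z_{l,1}$ such that the claim holds for $C\setminus\{l\}$. If the claim for $C$ failed along a sequence $z\to0$, normalized coefficient vectors would have a nonzero limit point. Apply Lemma \ref{lem:pole} with $\psi=\gamma_ls^\mu(s-z)\eta_l$, noting that $(s-z)\eta_l$ is independent of $z$ and has order zero. Part 2) gives $\gamma_l=0$ in the limit. Part 1) and the induction hypothesis make the other coefficients zero, a contradiction.
\end{proof}

\subsection*{Step 3: Following the schedule}
\begin{lemma}[Merged lines]\label{lem:merged}
Under \eqref{eq:budget} and for generic parameters, the only $\Delta\in\A_H$ with $\ord(\Delta\eta)\ge\nu$ is $\Delta=0$.
\end{lemma}
\begin{proof}
We attach a homogeneous linear system to each stage of the schedule. Call node $j$ \emph{active} if $\mu_j<n$ and \emph{retired} otherwise. Set $z_{j,i}=0$ for $i\le\min(\mu_j,n-1)$. For active $j$, let $R_j$ be the set of retired nodes other than $j^-$ whose $n$-th move increased $\lambda_j$. The unknowns are
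\begin{itemize}
  \item for each active $j$, a polynomial $\Delta_{jj}$ of degree at most $n$ and constants $\beta_{jl}$, $l\in R_j$;
  \item for each open edge $jl$, a polynomial $\Delta_{jl}=\Delta_{lj}$ of degree at most $n-1$ that is divisible by $s^{\mu_j+\mu_l}$.
\end{itemize}
Both endpoints of an open edge are active. The equations are $\ord\Psi_j\ge\nu_j$ for all active $j$, where
\begin{align*}
  \Psi_j&=\Delta_{jj}\eta_j+\sum_{l\in R_j}\beta_{jl}g_l+\sum_{l:\,jl\text{ open}}\Delta_{jl}\eta_l,\\
  \nu_j&=\nu-\mu_j-\lambda_j+|R_j|.
\end{align*}
By \eqref{eq:budget}, at every stage every active node satisfies
\begin{equation}\label{eq:left}
  \nu_j\ge|R_j|+\max(n+1-\mu_j,\mu_j),
\end{equation}
with an additional $\chi_j$ on the right if $\bar\mu_j=n$.

Call a stage \emph{determined} if its system has only the zero solution for generic free parameters. The lemma says that the initial stage is determined. At the final stage no edge is open and the equations decouple, so that stage is determined by \eqref{eq:left} and Lemma \ref{lem:row} with $C=\emptyset$. We now assume that the stage after a move by $k$ is determined and prove this for the stage before it. All counters refer to the stage before the move.

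\emph{Case $\mu_k<n-1$.} The move sets $z=z_{k,\mu_k+1}$ to zero. Fix the other free parameters such that the later system has only the zero solution. Suppose that the earlier system has nonzero solutions along a sequence $z\to0$. Normalize them and pass to a nonzero limit. We show that the limit solves the later system.

Only $\Psi_k$ and the $\Psi_j$ with $jk$ open depend on $z$. For exactly these nodes the move lowers $\nu_j$ by one, so Lemma \ref{lem:pole}, part 1), gives the required orders. For an open edge $jk$, the function $\psi=\Delta_{jk}(s-z)\eta_k$ has order $\ord\Delta_{jk}-\mu_k\ge\mu_j$. Also $\nu_j>\mu_j$, by \eqref{eq:left} at the later stage. By part 2), the limit of $\Delta_{jk}$ is divisible by $s^{\mu_j+\mu_k+1}$. In particular, it is zero if the move closes the edge. The limit is thus a nonzero solution of the later system, a contradiction. So the earlier system has only the zero solution for small $z\ne0$, and hence generically.

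\emph{Case $\mu_k=n-1$.} The move retires $k$ and changes no parameter. We have $\eta_k=s^{1-n}g_k$. Every open edge $jk$ has $\mu_j=0$ and $\Delta_{jk}=\beta_{jk}s^{n-1}$ for a constant $\beta_{jk}$, so it contributes $\beta_{jk}g_k$ to $\Psi_j$. If $j$ is not a child of $k$, this is the new term of the later system. If $j$ is a child, then $g_k=\phi_j\eta_j$, and the term is absorbed by replacing $\Delta_{jj}$ with $\Delta_{jj}+\beta_{jk}\phi_j$. No $\nu_j$ increases.

After dropping the equation of $k$, a solution of the earlier system therefore gives a solution of the later one, which generically is zero. Let $C$ be the set of children $j$ of $k$ with $jk$ open. The only unknowns that can still be nonzero are those in
\[
  \Psi_k=\Delta_{kk}\eta_k+\sum_{l\in R_k}\beta_{kl}g_l+s^{n-1}\sum_{j\in C}\beta_{jk}\eta_j
\]
and $\Delta_{jj}=-\beta_{jk}\phi_j$ for $j\in C$. The nodes of $C$ have not moved, so their parameters are free and $C\cap R_k=\emptyset$. Since $|C|\le\chi_k$ and $\bar\mu_k=n$, \eqref{eq:left} and Lemma \ref{lem:row} show that these unknowns generically vanish too.
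\end{proof}

\subsection*{Step 4: Constructing a symmetric network}
Fix nonzero parameters for which the conclusion of Lemma \ref{lem:merged} holds. Define $A^\epsilon\in\A_\T$ by the diagonal entries $\phi_k$ and by the entry $-\epsilon\alpha_k$ on each edge between $k$ and a child of $k$. Let $h^\epsilon$ be its response, and let $D$ be diagonal with entries $\epsilon^{\operatorname{depth}(k)}$.

For a child $j$ of $k$, the $(j,k)$ entry of $D^{-1}A^\epsilon D$ is $-\alpha_k$ and the $(k,j)$ entry is $-\epsilon^2\alpha_k$. As $\epsilon\to0$, this matrix tends to a matrix that is triangular when the nodes are ordered by depth. The limit is invertible at $s=0$ and maps $\eta$ to $b$, by \eqref{eq:rec}. Since $D^{-1}b=b$, the Taylor coefficients of $D^{-1}h^\epsilon$ converge to those of $\eta$. For small $\epsilon\ne0$, the conclusion of Lemma \ref{lem:merged} therefore holds for $D^{-1}h^\epsilon$.

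The map $\Delta\mapsto D\Delta D$ is a bijection of $\A_H$, and $D\Delta h^\epsilon=(D\Delta D)(D^{-1}h^\epsilon)$. Hence, for such $\epsilon$ and $\Delta\in\A_H$,
\begin{equation}\label{eq:jet}
  \ord(\Delta h^\epsilon)\ge\nu\quad\Rightarrow\quad\Delta=0.
\end{equation}

\subsection*{Step 5: Separating the lines}
Let $\rho>0$ be small. The function $\Delta h^\epsilon$ vanishes at $\rho s_1,\dots,\rho s_\nu$ if and only if its divided differences on $\rho s_1,\dots,\rho s_i$ vanish for $i=1,\dots,\nu$. As $\rho\to0$, these linear maps of $\Delta$ converge to the first $\nu$ Taylor coefficients. By \eqref{eq:jet}, $A^\epsilon$ is identifiable in $\A_H$ from $\rho\Omega$ for small $\rho$. The substitution $s\mapsto\rho s$ preserves $\A_H$ and $\A_\T$, so $A^\epsilon(\rho s)\in\A_G$ is identifiable from $\Omega$.

Nonsingularity of the $A(s_i)$ and injectivity of \eqref{eq:ker} are rank conditions with entries rational in the components of $A\in\A_G$. They hold at one point, and hence for almost all $A\in\A_G$. This proves Proposition \ref{prop:suff}.

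\section{The number of spectral lines}\label{sec:main}

\subsection{Arbitrary graphs}
\begin{theorem}[Number of lines]\label{th:main}
Let $G\subseteq H$ with $G$ connected, and let $\Omega$ be any set of $\nu$ lines.
\begin{enumerate}
  \item If $\nu<\kappa_n+n+1$, no $A\in\A_G$ is identifiable in $\A_H$ from $\Omega$.
  \item If $\nu\ge\lceil\kappa_{n+1}\rceil+\max(n+3,2n)$, almost all $A\in\A_G$ are identifiable in $\A_H$ from $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1) is Proposition \ref{prop:low}. Lemmas \ref{lem:sched} and \ref{lem:tree} give a schedule and a tree with $\bar\lambda_j+\chi_j\le\lceil\kappa_{n+1}\rceil+2$. Under the assumption of part 2) they satisfy \eqref{eq:budget}, and Proposition \ref{prop:suff} applies.
\end{proof}

By \eqref{eq:kappa}, $\kappa_{n+1}\le(1+1/n)\kappa_n$. The graphs of Proposition \ref{prop:bip} need at least $\kappa_{n+1}-n$ lines, and as $m\to\infty$ they exceed the counting bound by the full factor $1+1/n$. Hence $\kappa_{n+1}$ cannot be replaced by $\kappa_n$ in part 2).

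\subsection{Regular graphs and unknown topology}
\begin{theorem}[Exact number of lines]\label{th:reg}
Let $n$ be even, let $G\subseteq H$ with $G$ connected, and let $d$ be the maximum degree of $H$. Almost all $A\in\A_G$ are identifiable in $\A_H$ from any given set of
\[
  \nu\ge nd/2+n+1
\]
lines. If $H$ is regular, no $A\in\A_G$ is identifiable from fewer. In particular, for unknown topology exactly $n(L+1)/2+1$ lines are required, whatever the true graph is.
\end{theorem}
\begin{proof}
Let every node move $n/2$ times. This is a schedule with $\bar\mu_j=n/2<n$ and $\bar\lambda_j\le nd/2$, so Proposition \ref{prop:suff} applies with any spanning tree. For regular $H$, the set $S=V$ gives $\kappa_n\ge nd/2$, and Proposition \ref{prop:low} applies. The complete graph has $d=L-1$.
\end{proof}

At this threshold a regular model set has as many equations as unknowns. For comparison, a row of a fully parametrized $A$ has $nL+1$ coefficients. Finding it from its own equation, even up to scale, takes at least $nL$ lines. For even $n$ and large $L$, symmetry saves about half of them.

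\begin{remark}[Odd order]
For odd $n\ge3$ and unknown topology, the number of lines lies between $(n+1)L/2$ and $(n+1)(L+1)/2$. Below the first value there is a nonzero polynomial vector $\xi$ of degree at most $(n-1)/2$ with $\xi^\top(s_i)h(s_i)=0$ for all $i$, and $\xi\xi^\top$ solves \eqref{eq:ker}. The second value follows from Proposition \ref{prop:suff} when every node moves $(n+1)/2$ times.
\end{remark}

\subsection{Planar networks}
For the next class of graphs, the number of lines depends neither on the size of the network nor on its maximum degree.

\begin{corollary}[Planar networks]\label{cor:planar}
Let $n=2$, let $G$ be planar and 3-connected, and fix any set $\Omega$ of $\nu$ lines.
\begin{enumerate}
  \item If $\nu\ge14$ and $H\supseteq G$ is planar, almost all $A\in\A_G$ are identifiable in $\A_H$ from $\Omega$.
  \item If $\nu\ge18$, almost every $A\in\A_G$ is the only network $\tilde A$, in the union of the sets $\A_H$ over all planar graphs $H$ on $V$, that satisfies $\tilde A(s_i)h(s_i)=b$ for all $i$.
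\end{enumerate}
\end{corollary}
\begin{proof}
The minimax argument of Lemma \ref{lem:tree}, with the tree omitted, gives shares with $\sigma_j\le3\max_S|E_H(S)|/|S|$. For planar $H$ this is less than $9$, so Lemma \ref{lem:sched} gives $\bar\lambda_j\le8$. Every 3-connected planar graph has a spanning tree of maximum degree at most $3$ \cite{BARN}. Thus \eqref{eq:budget} holds for $\nu\ge8+3+3$, which proves 1).

For 2), there are finitely many $H$, and those that contain $G$ are covered by 1). Otherwise choose an edge of $G$ that is not in $H$. Exchanging it into the above tree gives a spanning tree $\T$ of $G$ that contains this edge and has maximum degree at most $4$. Every nonempty $S$ spans fewer than $4|S|$ edges of $H\cup\T$, so this graph has a schedule with $\bar\lambda_j\le11$. Since $\nu\ge11+4+3$, Proposition \ref{prop:suff} provides an $A\in\A_\T$ that is identifiable in $\A_{H\cup\T}$ and is nonzero on the chosen edge.

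For this $A$, consider the homogeneous equations $\tilde A(s_i)h(s_i)=\gamma b$ in $(\tilde A,\gamma)\in\A_H\times\R$. They imply $\tilde A=\gamma A$, and the chosen edge then gives $\gamma=0$ and $\tilde A=0$. Having only the zero solution is a rank condition, so it holds for almost all $A\in\A_G$. For these $A$ there is no solution with $\gamma=1$.
\end{proof}

Two-connectedness is not enough. The complete bipartite graph with sides of $2$ and $L-2\ge2$ nodes is planar and 2-connected, and by Proposition \ref{prop:low} it needs at least $3+(L-3)/2$ lines.

\section{Examples}\label{sec:ex}
Table \ref{tab:ex} lists exact values for mass-spring-damper networks. For the star, the lower bound follows from $S=\{1\}$ in Proposition \ref{prop:low}. In all other rows it follows from $S=V$, which gives $\nu\ge3+2|E_H(V)|/L$. The upper bounds follow from Theorem \ref{th:reg}, except for the wheel.

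For the wheel, let the hub move twice and then every rim node once, and let $\T$ be a Hamiltonian path that starts at node $1$. The hub has load $0$ and at most one child, and the rim nodes have load $4$. So \eqref{eq:budget} holds with $\nu=7$.

\begin{table}[t]
\centering
\caption{Exact numbers of lines and of sinusoids for $n=2$ and generic components. Except for the star, any node may be excited.}
\label{tab:ex}
\begin{tabular}{l|l|c|c}
Graph $G$ & Topology & Lines & Sinusoids\\ \hline\hline
Chain, $L\ge3$ & known & $5$ & $3$\\
Square grid, side $\ge5$ nodes & known & $7$ & $4$\\
Cubic grid, side $\ge7$ nodes & known & $9$ & $5$\\
Wheel, $L\ge5$ & known & $7$ & $4$\\
Star, excited at the hub & known & $L+2$ & $\lceil L/2\rceil+1$\\
Any connected graph & unknown & $L+2$ & $\lceil L/2\rceil+1$
\end{tabular}
\end{table}

The star has fewer than five parameters per node, yet knowing its topology does not save a single line. Joining its leaves into a rim adds $2(L-1)$ unknown components and reduces the requirement to seven lines. In the star, the hub has to determine the scale factor of every leaf, whereas in the wheel the rim nodes share this task.

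The four-node model set used in the simulations of \cite{KV} has $24$ parameters. Three sinusoids give exactly $24$ real equations, and by Theorem \ref{th:reg} they identify almost every network in that set.

\section{Discussion}\label{sec:disc}

\subsection{Short experiments}
A discrete-time network remains in $\A_G$ when it is written as a polynomial in $q^{-1}$. Suppose that it starts from rest, without noise and with $r(0)\ne0$. A model $A+\Delta$ fits the first $\nu$ samples exactly when $\Delta h$ vanishes to order $\nu$ at $q^{-1}=0$. This is the condition in \eqref{eq:jet}, and the proofs of Section \ref{sec:nec} carry over with Taylor coefficients in place of values. Theorems \ref{th:main} and \ref{th:reg} therefore also hold with the number of samples in place of the number of lines.

\subsection{Prior knowledge}
The sufficient conditions use no information about the disturbance spectrum. The necessary conditions concern the frequency response only. They apply to noisy data when the noise filter is unrestricted, as in Proposition \ref{prop:cons}, whereas a noise model of known low order may carry further information about $A$. Sign constraints do not help if $H=G$ and all components are positive, because nearby networks are then positive too. They may help if $H\neq G$.

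\subsection{Limitations}
The results concern uniqueness and consistency, and they do not bound the variance. The placement of the lines plays no role in our bounds, but it does affect the conditioning of the regression. The exceptional set of component values may depend on the lines, and it may contain networks with repeated or absent components. For an irregular graph, we have not determined in general where in the interval \eqref{eq:main} the exact value lies.

\section{Conclusion}\label{sec:conc}
For fully measured diffusively coupled networks with one actuator, the number of spectral lines needed for generic identifiability has been expressed in terms of the graph, up to a factor $1+1/n$ and a term of order $n$. For even order it has been found exactly for all regular model sets, including the one with unknown topology. Besides the density of the unknown couplings, it depends on how many unexcited parts of the network are attached to a few nodes. As a result, a sparse network can need as many sinusoids as a complete one, while generic second order networks on 3-connected planar graphs need only a fixed number.

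\end{document}
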